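\documentclass{amsart}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\hrule
\vspace{0.3cm}
\begin{center}
\textbf{AN ELEMENTARY PROOF OF THE CONTINUOUS KRISHNA-PARTHASARATHY ENTROPIC UNCERTAINTY PRINCIPLE}

\vspace{0.3cm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.3cm}
\hrule
\vspace{0.5cm}

\noindent\textbf{Abstract}: In 2024, K. M. Krishna [arXiv:2405.08003] used Riesz-Thorin interpolation to obtain an entropic uncertainty principle for continuous operator-valued Parseval frames over finite measure spaces. We prove this theorem in full by expanding one squared norm, estimating it with the Cauchy-Schwarz inequality, and integrating over one real parameter. No interpolation theorem, trace inequality or property of quantum relative entropy is used. The same proof gives a bound depending on the vector. The lower bounds remain valid on arbitrary measure spaces when both entropy integrals converge absolutely.

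\medskip
\noindent\textbf{Keywords}: Entropic uncertainty, Operator-valued frame, Cauchy-Schwarz inequality.

\noindent\textbf{Mathematics Subject Classification (2020)}: 42C15, 81P15, 94A17.
\vspace{0.3cm}
\hrule

\section{Introduction}
A unit vector $h$ in a finite dimensional Hilbert space $\cH$ and an orthonormal basis $\{\tau_j\}_{j=1}^n$ determine the probabilities $|\langle h,\tau_j\rangle|^2$. Their \textbf{Shannon entropy} is
\begin{align*}
S_\tau(h)\coloneqq-\sum_{j=1}^n|\langle h,\tau_j\rangle|^2\log|\langle h,\tau_j\rangle|^2,
\end{align*}
where $0\log 0\coloneqq 0$. In 1983, Deutsch \cite{DEUTSCH} bounded the sum of two such entropies from below by a number depending only on the bases. Kraus \cite{KRAUS} conjectured a better bound in 1987, and it was proved a year later.

\begin{theorem}\cite{MU} (\textbf{Maassen-Uffink Entropic Uncertainty Principle})\label{MUT}
For orthonormal bases $\{\tau_j\}_{j=1}^n$ and $\{\omega_k\}_{k=1}^n$ of $\cH$, every unit vector $h$ satisfies
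\begin{align*}
S_\tau(h)+S_\omega(h)\geq-2\log\Big(\max_{j,k}|\langle\tau_j,\omega_k\rangle|\Big).
\end{align*}
\end{theorem}

In 2002, M. Krishna and Parthasarathy passed from bases to measurements. If $\{P_j\}_{j=1}^n$ are positive operators summing to the identity, let $S_P(h)$ be the entropy of the probabilities $\langle P_jh,h\rangle$.

\begin{theorem}\cite{KP} (\textbf{Krishna-Parthasarathy Entropic Uncertainty Principle})\label{KPT}
For two such families $\{P_j\}_{j=1}^n$ and $\{Q_k\}_{k=1}^m$ on a finite dimensional Hilbert space, every unit vector $h$ satisfies
\begin{align*}
S_P(h)+S_Q(h)\geq-2\log\left(\max_{j,k}\frac{|\langle P_jh,Q_kh\rangle|}{\|P_j^{1/2}h\|\|Q_k^{1/2}h\|}\right)\geq-2\log\Big(\max_{j,k}\|P_j^{1/2}Q_k^{1/2}\|\Big),
\end{align*}
where quotients with zero denominator are omitted.
\end{theorem}

In 2024, K. M. Krishna \cite[Theorem 2.4]{KRISHNA} extended the operator norm bound to continuous operator-valued Parseval frames over finite measure spaces. The proofs of such inequalities known to us follow one of four routes.
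\begin{enumerate}[\upshape(i)]
\item The papers \cite{MU,KP,KRISHNA} apply the Riesz-Thorin theorem and differentiate at the exponent $2$. The recent paper \cite{SNM} also proceeds by interpolation.
\item Frank and Lieb \cite{FL} gave a short proof of Theorem \ref{MUT} from the Golden-Thompson inequality and the Gibbs variational principle. Rumin \cite{RUMIN} reached general measurements by adding an operator Jensen inequality. This route measures overlap by a trace, so it gives a Hilbert-Schmidt norm in place of the operator norm.
\item Coles, Colbeck, Yu and Zwolak \cite{CCYZ} obtained the operator norm bound for finitely many outcomes from dilations and the data processing inequality for quantum relative entropy. Continuous outcomes are treated by approximation in \cite{FBTSC}.
\item One can prove a relation for smooth entropies and apply it to tensor powers, using the asymptotic equipartition property \cite[Section 7.4.3]{TOMAMICHEL}.
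\end{enumerate}
The last three routes also give refinements for mixed states or quantum memory, which we do not consider. Each of the four depends on a substantial auxiliary theorem. This suggests a question.
\begin{quote}
Does the theorem of \cite{KRISHNA} follow directly from the Cauchy-Schwarz inequality?
\end{quote}
We show that it does. Apart from calculus, the only other tools are the Riesz representation of a bounded functional, Tonelli's theorem and monotone convergence. For finite index sets even these are unnecessary.

The ingredients have a history. Comparing a vector with two localized pieces of itself goes back to Landau and Pollak \cite{LP}. Weights of the form $p/(p+t)$, followed by an integration in $t$, are familiar from the interpolation of quadratic norms \cite{DONOGHUE}, from the usual proof that the logarithm is operator monotone, and from Kosaki's formula for relative entropy \cite{KOSAKI}. Inequality (\ref{CROSS}) below is an operator norm counterpart of the last step in \cite{FL}. Our contribution is to combine these ideas into a single scalar computation, which we have not seen elsewhere.

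\section{Continuous Krishna-Parthasarathy Principle from Cauchy-Schwarz}
From now on $\cH$ and $\cH_0$ are Hilbert spaces of any dimension, both real or both complex, and $\mathcal{B}(\cH,\cH_0)$ is the space of bounded operators between them. We use the setting of \cite{KRISHNA}.

\begin{definition}\cite{AF,KLZ,SUN}
A \textbf{continuous operator-valued Parseval frame} over a measure space $(\Omega,\mu)$ is a family $\{A_\alpha\}_{\alpha\in\Omega}$ in $\mathcal{B}(\cH,\cH_0)$ such that, for every $g\in\cH$, the map $\alpha\mapsto A_\alpha g$ is weakly measurable and
\begin{align}\label{PARSEVAL}
\int_\Omega\|A_\alpha g\|^2\,d\mu(\alpha)=\|g\|^2.
\end{align}
\end{definition}
Equation (\ref{PARSEVAL}) includes the measurability of its integrand. By polarization, $\alpha\mapsto\langle A_\alpha h,A_\alpha g\rangle$ is then measurable for all $g,h\in\cH$.

\begin{definition}\cite{KRISHNA}
The \textbf{continuous Shannon entropy} of such a frame at a unit vector $h$ is
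\begin{align*}
S_A(h)\coloneqq-\int_\Omega\|A_\alpha h\|^2\log\|A_\alpha h\|^2\,d\mu(\alpha).
\end{align*}
The set of unit vectors $h$ with $A_\alpha h\neq0$ for all $\alpha$ is denoted by $\cH_A$.
\end{definition}

The next statement is \cite[Theorem 2.4]{KRISHNA} with an intermediate bound inserted, which the proof gives at no extra cost. We read $-\log\infty$ as $-\infty$.

\begin{theorem}\label{MAIN}
(\textbf{Continuous Krishna-Parthasarathy Entropic Uncertainty Principle})
Suppose that $\{A_\alpha\}_{\alpha\in\Omega}$ and $\{B_\beta\}_{\beta\in\Delta}$ are continuous operator-valued Parseval frames in $\mathcal{B}(\cH,\cH_0)$ over finite measure spaces $(\Omega,\mu)$ and $(\Delta,\nu)$. For $h\in\cH_A\cap\cH_B$, put
\begin{align*}
c(h)\coloneqq\sup_{\alpha\in\Omega,\beta\in\Delta}\frac{\re\langle B_\beta h,B_\beta A_\alpha^*A_\alpha h\rangle}{\|A_\alpha h\|\|B_\beta h\|},\qquad M\coloneqq\sup_{\alpha\in\Omega,\beta\in\Delta}\|B_\beta A_\alpha^*\|.
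\end{align*}
Then $0<c(h)\leq M$ and
\begin{align*}
\log(\mu(\Omega)\nu(\Delta))\geq S_A(h)+S_B(h)\geq-2\log c(h)\geq-2\log M.
\end{align*}
\end{theorem}

\begin{proof}
The functions $p(\alpha)\coloneqq\|A_\alpha h\|^2$ and $q(\beta)\coloneqq\|B_\beta h\|^2$ are positive and have integral $1$. Taking $x=1/(\mu(\Omega)p)$ in $\log x\leq x-1$ gives
\begin{align*}
-p\log p\leq p\log\mu(\Omega)+\frac{1}{\mu(\Omega)}-p.
\end{align*}
Hence $S_A(h)$ exists in $[-\infty,\log\mu(\Omega)]$. Likewise $S_B(h)$ exists in $[-\infty,\log\nu(\Delta)]$, and the upper bound follows. Cauchy-Schwarz gives $c(h)\leq M$. We may therefore assume $c(h)<\infty$, and we fix a real number $c>0$ with $c\geq c(h)$.

\medskip
\noindent\textbf{Step 1: expanding a square.} For $t>0$, set
\begin{align*}
s\coloneqq\frac{c^2}{t},\qquad a\coloneqq\frac{p}{p+t},\qquad b\coloneqq\frac{q}{q+s}.
\end{align*}
Define $u,v\in\cH$ by
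\begin{align*}
\langle u,g\rangle=\int_\Omega a(\alpha)\langle A_\alpha h,A_\alpha g\rangle\,d\mu(\alpha),\quad
\langle v,g\rangle=\int_\Delta b(\beta)\langle B_\beta h,B_\beta g\rangle\,d\nu(\beta),\quad\forall g\in\cH.
\end{align*}
By Cauchy-Schwarz and (\ref{PARSEVAL}), the first integral has modulus at most $(\int_\Omega a^2p\,d\mu)^{1/2}\|g\|$, and similarly for the second. So $u$ and $v$ exist, and
\begin{align}\label{NORM}
\|u\|^2\leq\int_\Omega a^2p\,d\mu,\qquad\|v\|^2\leq\int_\Delta b^2q\,d\nu.
\end{align}
Use the definition of $u$ with $g=v$, and then that of $v$ with $g=A_\alpha^*A_\alpha h$. Since $a,b\geq0$,
\begin{align}\label{CROSS}
2\re\langle u,v\rangle&=2\int_\Omega a(\alpha)\left(\int_\Delta b(\beta)\re\langle B_\beta h,B_\beta A_\alpha^*A_\alpha h\rangle\,d\nu(\beta)\right)d\mu(\alpha)\notag\\
&\leq2c\int_\Omega a\sqrt p\,d\mu\int_\Delta b\sqrt q\,d\nu
\leq t\int_\Omega a^2\,d\mu+s\int_\Delta b^2\,d\nu.
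\end{align}
The last step is $2cxy\leq tx^2+sy^2$, followed by Cauchy-Schwarz with $\int p\,d\mu=\int q\,d\nu=1$. Also $\langle u,h\rangle=\int ap\,d\mu$ and $\langle v,h\rangle=\int bq\,d\nu$. Thus (\ref{NORM}) and (\ref{CROSS}) give
\begin{align*}
0\leq\|h-u-v\|^2&\leq1+\int_\Omega\big(a^2(p+t)-2ap\big)\,d\mu+\int_\Delta\big(b^2(q+s)-2bq\big)\,d\nu\\
&=1-\int_\Omega ap\,d\mu-\int_\Delta bq\,d\nu.
\end{align*}
(This explains the choice of $a$ and $b$: they minimize the two integrands.) In other words, $\int bq\,d\nu\leq\int(1-a)p\,d\mu$. Dividing by $t$, we obtain
\begin{align}\label{KEY}
\int_\Delta\frac{q^2}{c^2+tq}\,d\nu\leq\int_\Omega\frac{p}{p+t}\,d\mu,\quad\forall t>0.
\end{align}

\medskip
\noindent\textbf{Step 2: integrating in $t$.} Let $n\geq1$ and integrate (\ref{KEY}) over $0<t<n$. By Tonelli's theorem,
\begin{align*}
\int_\Delta q\log\left(1+\frac{nq}{c^2}\right)d\nu\leq\int_\Omega p\log\left(1+\frac np\right)d\mu.
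\end{align*}
Drop the $1$ on the left and subtract $\log n$ from both sides:
\begin{align*}
-S_B(h)-2\log c\leq\int_\Omega p\log\left(\frac1n+\frac1p\right)d\mu.
\end{align*}
The integrands on the right are at most $p\log(1+1/p)\leq1$ and decrease to $-p\log p$ as $n\to\infty$. Monotone convergence gives $-S_B(h)-2\log c\leq S_A(h)$. Since neither entropy is $+\infty$, both are finite, and
\begin{align*}
S_A(h)+S_B(h)\geq-2\log c.
\end{align*}
This cannot hold for all $c>0$. Hence $c(h)>0$, and we take $c=c(h)$.
\end{proof}

The proof of the lower bound makes little use of the finiteness of the measures, or of the condition $h\in\cH_A\cap\cH_B$.

\begin{corollary}\label{INFINITE}
Let the two frames be indexed by arbitrary measure spaces, and let $h$ be a unit vector for which the integrals defining $S_A(h)$ and $S_B(h)$ converge absolutely. Define $c(h)$ by omitting quotients with zero denominator. Then $c(h)>0$ and
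\begin{align*}
S_A(h)+S_B(h)\geq-2\log c(h)\geq-2\log M.
\end{align*}
\end{corollary}
\begin{proof}
Repeat Steps 1 and 2 with all integrals restricted to $\{p>0\}$ and $\{q>0\}$. These sets are $\sigma$-finite because $p$ and $q$ are integrable, so Tonelli's theorem applies. Inequality (\ref{NORM}) needs only ``$\leq$'' in (\ref{PARSEVAL}), which survives the restriction. The integrals in Step 1 are finite because $a^2\leq p/t$ and $b^2\leq q/s$. In Step 2, replace the bound $p\log(1+1/p)\leq1$ by the integrable bound $p\log(1+1/p)\leq p\log2+p|\log p|$.
\end{proof}

This form suits the application to compact groups considered in \cite{KRISHNA}, where one of the measures is counting measure on a possibly infinite set. Let $G$ be a compact group with normalized Haar measure. For each class $\pi\in\widehat G$ of irreducible unitary representations, write $d_\pi$ for its dimension and $\pi_{i,j}$ for its matrix coefficients in a fixed orthonormal basis. By the Peter-Weyl theorem \cite{FOLLAND}, the functions $e_{\pi,i,j}\coloneqq\sqrt{d_\pi}\,\pi_{i,j}$ form an orthonormal basis of $\mathcal{L}^2(G)$. Suppose that $\rho$ is a unitary representation on $\mathcal{L}^2(G)$ of a locally compact group $H$ with Haar measure $\nu$, and that $\phi\in\mathcal{L}^2(G)$ satisfies
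\begin{align*}
\int_H|\langle f,\rho_x\phi\rangle|^2\,d\nu(x)=\|f\|^2,\quad\forall f\in\mathcal{L}^2(G).
\end{align*}
Apply Corollary \ref{INFINITE} with $\cH_0=\mathbb{C}$, $A_{\pi,i,j}f\coloneqq\langle f,e_{\pi,i,j}\rangle$ and $B_xf\coloneqq\langle f,\rho_x\phi\rangle$. Since $\|B_xA_{\pi,i,j}^*\|=|\langle e_{\pi,i,j},\rho_x\phi\rangle|$, we obtain the following.

\begin{corollary}
In this setting, if $f\in\mathcal{L}^2(G)$ is a unit vector for which the sum and the integral below converge absolutely, then
\begin{align*}
&-\sum_{\pi,i,j}|\langle f,e_{\pi,i,j}\rangle|^2\log|\langle f,e_{\pi,i,j}\rangle|^2-\int_H|\langle f,\rho_x\phi\rangle|^2\log|\langle f,\rho_x\phi\rangle|^2\,d\nu(x)\\
&\qquad\geq-2\log\Big(\sup_{\pi,i,j,x}|\langle e_{\pi,i,j},\rho_x\phi\rangle|\Big).
\end{align*}
\end{corollary}

It is remarked in \cite{KRISHNA} that, for finite families of projections, Theorem \ref{KPT} is stronger than the bound $-2\log M$. The bound $-2\log c(h)$ closes this gap. Indeed, for counting measures and $A_j=P_j^{1/2}$, $B_k=Q_k^{1/2}$, the numerator in $c(h)$ is $\re\langle P_jh,Q_kh\rangle\leq|\langle P_jh,Q_kh\rangle|$. Thus Corollary \ref{INFINITE} contains Theorem \ref{KPT}, and with it Theorem \ref{MUT}.

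\end{document}
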